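\documentclass[review,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\med}{\operatorname{med}}

\begin{document}

\begin{frontmatter}

\title{A mesh-independent preconditioner for all-at-once systems from multi-dimensional nonlinear tempered fractional diffusion equations with discontinuous coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the nonlinear two-sided tempered fractional diffusion equation on a box of any dimension, discretized by the shifted Gr\"unwald formula and the backward Euler method. The coefficients are independent of time and lie between two positive constants, and are otherwise arbitrary. The orders and mesh sizes may differ between directions. We first show that the shifted spatial matrix, scaled by an approximate solution of an adjoint equation, is uniformly coercive and bounded in a multilevel norm. This leads to a parallel-in-time preconditioner for the all-at-once system. If the source term is Lipschitz and the time step is below a threshold independent of the spatial mesh, then the singular values of all preconditioned Jacobian matrices lie in a fixed positive interval, and a damped preconditioned iteration solves the nonlinear system from every initial guess at a mesh-independent rate. With $M$ time steps and $N$ spatial unknowns, an iteration takes $\mathcal{O}(MN\log(MN))$ operations and logarithmic parallel depth, after a setup of $\mathcal{O}(N\log^4N)$ operations.
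\end{abstract}

\begin{keyword}
Tempered fractional diffusion equation\sep All-at-once system\sep Discontinuous coefficients\sep Multilevel preconditioner\sep Muckenhoupt weight
\MSC[2020] 65F08\sep 65M55\sep 35R11
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec1}

This paper is concerned with the all-at-once system of the $d$-dimensional nonlinear tempered fractional diffusion equation
\begin{equation}
\begin{cases}
\dfrac{\partial u}{\partial t}=\displaystyle\sum_{i=1}^d\big(a_{i,+}(x)\mathbf{D}_{i,+}u+a_{i,-}(x)\mathbf{D}_{i,-}u\big)+f(u,x,t), & (x,t)\in(0,1)^d\times(0,T],\\
u(x,t)=0, & x\notin(0,1)^d,\\
u(x,0)=u_0(x), & x\in(0,1)^d.
\end{cases}
\label{pde}
\end{equation}
Other boxes reduce to the unit cube by scaling. The tempered derivatives \cite{BM} are
\[
\mathbf{D}_{i,\pm}u=e^{\mp\lambda_ix_i}D^{\alpha_i}_{i,\pm}\big(e^{\pm\lambda_ix_i}u\big)\mp\alpha_i\lambda_i^{\alpha_i-1}\frac{\partial u}{\partial x_i}-\lambda_i^{\alpha_i}u,
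\]
where $\lambda_i\ge0$ and $D^{\alpha_i}_{i,\pm}$ are the left and right Riemann--Liouville derivatives of order $\alpha_i\in(1,2)$ in $x_i$. We assume only that
\begin{equation}
0<a_{\min}\le a_{i,\pm}(x)\le a_{\max},\qquad |f(r,x,t)-f(r',x,t)|\le L|r-r'|\quad(r,r'\in\mathbb{R}).
\label{ass}
\end{equation}

For $d=1$, Zhao, Zhu, Gu, Zhao and Jian \cite{Zhao} solved the all-at-once system by Newton's method, with a coarse-grid initial guess and a banded preconditioner. They tested both continuous and discontinuous coefficients. They proved that the preconditioner is nonsingular and left the spectrum of the preconditioned Jacobian open. Their inner iteration counts grow under refinement. Behind their work is a basic question: can such systems be solved in parallel in time, at a provably mesh-independent rate, when the coefficients have no regularity?

Difference schemes for \eqref{pde} give sums of diagonal-times-Toeplitz matrices \cite{MT}, which can be applied by the fast Fourier transform (FFT). The analyses of circulant, approximate inverse and symbol-based preconditioners \cite{LS,PKNS,DMS} assume constant coefficients or a relation between the time step and the mesh size. Lin and Ng \cite{LN} proved mesh-independent convergence of GMRES with a sine transform preconditioner in any dimension, for Riesz derivatives with coefficients that are Lipschitz in the direction of differentiation. She et al.\ \cite{She} obtained a related result for a quasi-compact Riesz scheme. Li and Hon \cite{LH} treated nonsymmetric problems with constant coefficients. For all-at-once systems with a one-sided derivative and a variable coefficient, asymptotic singular value distributions and preconditioners are studied in \cite{Khan1,Khan2}. We know of no mesh-independent bound for $d\ge2$ under \eqref{ass} alone, even for a single time step.

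The case $d\ge2$ differs in kind from $d=1$. One-dimensional matrices have off-diagonal blocks of low numerical rank, which gives fast direct solvers and also covers two-dimensional problems with Kronecker structure \cite{MMR}. Both structures are lost when the coefficients depend on all variables. The randomized solvers for diagonally dominant matrices \cite{Cohen18} are nearly linear in the number of nonzero entries, but here every unknown is coupled to $d$ whole grid lines. Moreover, the operator is in nondivergence form and its kernel is concentrated on the coordinate axes. For such kernels the Harnack inequality fails even with constant coefficients \cite{BC}.

We answer the question affirmatively in every dimension, for the scheme of \cite{Zhao} applied in each direction. Let $M$ be the number of time steps, $\tau=T/M$, and $N$ the size of the spatial grid. Under \eqref{ass} we prove the following, with constants that depend only on $d$, $\alpha_i$, $\lambda_i$, $a_{\min}$ and $a_{\max}$.
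\begin{itemize}
\item[1.] After its rows are scaled by a positive weight $p$, the spatial matrix with any shift $s\ge1$ is coercive and bounded in the norm of an explicit multilevel preconditioner (Theorem \ref{th:space}). The weight is computable in $\mathcal{O}(N\log^4N)$ operations (Lemma \ref{lem:setup}).
\item[2.] If $\tau\max\{1,4L\}\le1/2$, all preconditioned all-at-once Jacobian matrices have uniformly bounded condition numbers (Theorem \ref{th:jac}).
\item[3.] If $\tau\max\{1,C_0L\}\le1/2$ for a certain constant $C_0$, a damped preconditioned iteration for the nonlinear system converges from every initial guess at a uniform rate (Theorem \ref{th:nonlin}). Each step has cost $\mathcal{O}(MN\log(MN))$ and parallel depth $\mathcal{O}(\log(MN))$.
\end{itemize}

Several ingredients come from earlier work. Weighting by an adjoint solution is classical for second-order nondivergence equations \cite{Bauman,FS,AL}. It corresponds to the Eulerian scaling of directed graphs in \cite{Cohen16}, where the scaling is also computed by reducing a shift in stages. The spatial preconditioner is of Bramble--Pasciak--Xu (BPX) type \cite{BPX,Xu}; see \cite{BNWX} for the fractional Laplacian and \cite{CNOS} for multilevel methods with $A_2$ weights. The treatment of time builds on \cite{Andreev,NS,SZ}. We also need an Aleksandrov-type estimate. Nonlocal estimates of this kind hold for some kernels \cite{GS} and fail in general \cite{JX}. The one used here (Lemma \ref{lem:abp}) is a lattice, nonlocal version of the entropy and heat flow argument given for second-order equations by Loher et al.\ \cite{Loher}.

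The central step is the multilevel theory of Section \ref{sec4}. The energy contains only differences along the axes, and the weight is only known to be of class $A_\infty$, which does not make local averaging bounded. We therefore decompose functions by medians, and we control long jumps outside a thin exceptional set.

Section \ref{sec2} sets up the scheme and the all-at-once system. Section \ref{sec3} studies the weight, and Section \ref{sec4} proves the multilevel estimates. The iterative method is analyzed in Section \ref{sec5}, and Section \ref{sec6} discusses the scope of the results.

\section{The implicit scheme and all-at-once system}
\label{sec2}

Throughout, the positive constants $c,C,\gamma,\epsilon$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$, $\alpha_i$, $\lambda_i$, $a_{\min}$ and $a_{\max}$. We write $\Delta_yu(x)=u(x+y)-u(x)$, and $w(E)=\sum_{x\in E}w(x)$ for a function $w$ and a set $E$.

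\subsection{The implicit scheme}

Let $h_i=1/N_i$ with $N_i\ge2$, $N=N_1\cdots N_d$ and $t_n=n\tau$. Interior grid points are identified with $\Omega=\prod_i\{1,\dots,N_i-1\}$, and grid functions are extended by zero. In direction $i$, with the index $i$ omitted, put
\[
g_\ell=(-1)^\ell\binom{\alpha}{\ell}e^{-(\ell-1)\lambda h}\quad(\ell\ge0,\ \ell\ne1),\qquad g_\ell=0\quad(\ell<0),
\]
\[
k_\pm(\xi)=g_{1\mp\xi}\pm\alpha(\lambda h)^{\alpha-1}\one_{\{\xi=-1\}}\quad(\xi\in\bZ\setminus\{0\}).
\]
The approximation of $\mathbf{D}_{i,\pm}$ used in \cite{Zhao} is
\[
K_{i,\pm}=h_i^{-\alpha_i}\sum_{\xi\ne0}k_{i,\pm}(\xi)\Delta_{\xi e_i}.
\]
Let $A$ be the matrix of $-\sum_{i,\pm}a_{i,\pm}K_{i,\pm}$ on $\Omega$. The scheme reads
\begin{equation}
\tau^{-1}(u^n-u^{n-1})+Au^n=f(u^n,\cdot,t_n),\qquad n=1,\dots,M.
\label{scheme}
\end{equation}

It is convenient to embed $\Omega$ in the torus $\bT=\prod_i\bZ/\tilde N_i\bZ$, where $\tilde N_i$ is the power of two in $[32N_i,64N_i)$. Residues are represented in $(-\tilde N_i/2,\tilde N_i/2]$. Set $a_{i,\pm}=a_{\min}$ outside $\Omega$. Keep $k_{i,\pm}(\xi)$ for $|\xi|<N_i$, and spread the remaining mass $\sum_{|\xi|\ge N_i}k_{i,\pm}(\xi)$ uniformly over the residues with $|\xi|\ge N_i$. From now on $k_{i,\pm}$ and $K_{i,\pm}$ refer to these kernels on the torus, and
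\[
\bA=-\sum_{i,\pm}a_{i,\pm}K_{i,\pm}.
\]
A jump with $|\xi|\ge N_i$ always leaves $\Omega$, so $A$ is the principal submatrix of $\bA$ on $\Omega$.

\begin{lemma}
\label{lem:kernel}
For $\xi\ne0$ and $1\le r\le\tilde N_i/2$,
\begin{equation}
0\le k_{i,\pm}(\xi)\lesssim|\xi|^{-1-\alpha_i}\lesssim k_{i,+}(\xi)+k_{i,-}(\xi),\qquad
\Big|\sum_{0<|\xi|\le r}\xi\,k_{i,\pm}(\xi)\Big|\lesssim r^{1-\alpha_i}.
\label{H}
\end{equation}
\end{lemma}
\textbf{Proof.}
Omit $i$. With $\beta=\alpha-1$ we have $\alpha t^\beta e^{-t}\le(1+\beta)\beta^\beta e^{-\beta}\le1$ for $t\ge0$. Hence $k_-(-1)=e^{\lambda h}-\alpha(\lambda h)^\beta\ge0$. For $\ell\ge2$ we have $g_\ell\asymp\ell^{-1-\alpha}e^{-(\ell-1)\lambda h}$, so the redistributed mass is comparable to $h^{\alpha}$. This gives the pointwise bounds.

Differentiating the binomial series gives
\[
\sum_{\ell\ne1}(\ell-1)g_\ell=-e^{\lambda h}(1-e^{-\lambda h})^\alpha-\alpha(1-e^{-\lambda h})^{\alpha-1}.
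\]
Thus the original kernels have first moment $\mathcal{O}(h^{\alpha-1})$. Subtracting the tail $|\xi|>r$ proves the last bound for $r<1/h$. For larger $r$ the additional terms contribute $\mathcal{O}(h^{\alpha-1})$, and $r\asymp1/h$.
\hfill$\Box$

In particular, the condition $a_{i,+}\ge a_{i,-}$ of \cite{Zhao} is not needed. A \emph{jump} is a vector $y=\xi e_i\ne0$ in $\bT$, and we put $\omega(y)=h_i^{-\alpha_i}|\xi|^{-1-\alpha_i}$. Sums over $y$ always run over jumps. Then
\[
\bA u(x)=-\sum_yk(x,y)\Delta_yu(x),\qquad k(x,y)\asymp\omega(y).
\]
For $s>0$ the matrix $s(s+\bA)^{-1}$ has positive entries and unit row sums. By \eqref{H} and the discrete Taylor formula, a function $\varphi$ of one variable satisfies
\begin{equation}
\Big|\sum_{0<|\xi|\le r}k_{i,\pm}(\xi)\Delta_\xi\varphi(x)\Big|\lesssim r^{-\alpha_i}\big(r|\Delta_1\varphi(x)|+r^2\|\Delta_1^2\varphi\|_\infty\big).
\label{taylor}
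\end{equation}

\subsection{The all-at-once system}

Choose a parameter $\kappa$ with
\begin{equation}
\kappa\ge\max\{1,4L\},\qquad \kappa\tau\le1/2,
\label{kappa}
\end{equation}
and put $\varrho=1-\kappa\tau$ and $v^n=\varrho^nu^n$. With $v=(v^1;\dots;v^M)$, the scheme \eqref{scheme} is equivalent to
\begin{equation}
F(v):=\cA v-\mathbf{f}(v)=0,\qquad \cA=B_\tau\otimes I+I\otimes(A+\kappa I).
\label{aao}
\end{equation}
Here $B_\tau=\varrho\tau^{-1}\mathrm{tridiag}(-1,1,0)$ and $\mathbf{f}(v)^n=\varrho^nf(\varrho^{-n}v^n,\cdot,t_n)+\delta_{n1}\varrho\tau^{-1}u^0$. The map $\mathbf{f}$ acts componentwise and is $L$-Lipschitz. So every Jacobian matrix of $F$ has the form $\cA-\Theta$ with $\Theta$ diagonal and $\|\Theta\|_2\le L$. For any $v,v'$ we also have $F(v)-F(v')=(\cA-\Theta)(v-v')$ with such a $\Theta$.

It was suggested in \cite{Zhao} that the banded preconditioner may suffer from ignoring $\Theta$. There is an obstruction even when $f=0$. Take $d=1$, $\lambda=0$ and $a_\pm=1$, and let $A_\ell$ be $A$ with $g_{\ell+1},g_{\ell+2},\dots$ deleted and the diagonal retained. Gershgorin's theorem gives $A_\ell\ge c(\ell h)^{-\alpha}I$. The quotient $u^T(I+\tau A)u/u^T(I+\tau A_\ell)u$ equals $1$ at a coordinate vector and is $\mathcal{O}((\ell h)^\alpha/\tau)$ at a sampled smooth bump. Thus for fixed $\ell$ and $\tau=h$ the preconditioned condition number grows at least like $h^{1-\alpha}$. We therefore use all spatial scales.

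\section{The adjoint weight and its properties}
\label{sec3}

\subsection{Levels and splines}

Let $J$ be the least integer with $2^J\ge\max_ih_i^{-\alpha_i}$, and put $s_j=2^{J-j}$ for $0\le j\le J$. Direction $i$ is \emph{active} at level $j$ if $h_i^{-\alpha_i}\ge s_j$. In that case $r_{j,i}$ is the largest power of two with $(r_{j,i}h_i)^{-\alpha_i}\ge s_j$; otherwise $r_{j,i}=1$. Since $1<\alpha_i<2$,
\[
r_{0,i}=1,\qquad r_{j,i}\le N_i,\qquad (r_{j,i}h_i)^{-\alpha_i}<4s_j,\qquad r_{j+1,i}\in\{r_{j,i},2r_{j,i}\}.
\]
If $i$ is inactive at level $j$, then $r_{j+1,i}=1$. If it is active, then $r_{j+2,i}\ge2r_{j,i}$.

Put $|x|_j=\max_i|x_i|/r_{j,i}$ if $x_i=0$ in all inactive directions, and $|x|_j=\infty$ otherwise. This quantity is nonincreasing in $j$. Define
\[
B_j(z,\rho)=\{x:|x-z|_j\le\rho\},\qquad Q_j(z)=z+\prod_i\{0,\dots,r_{j,i}-1\},
\]
and let $G_j$ be the set of $z\in\bT$ with every $z_i$ divisible by $r_{j,i}$. We call $Q_j(z)$ a \emph{$j$-box}, and a \emph{dyadic} $j$-box if $z\in G_j$. In active directions $r_{j,i}h_i\asymp s_j^{-1/\alpha_i}$, so direct summation gives
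\begin{equation}
\sum_{|y|_j>1}\omega(y)\lesssim s_j,\qquad
\sum_{|y|_j\le1}\omega(y)|y|_l^2\lesssim2^{-\gamma(l-j)}s_l\quad(j\le l),
\label{sums}
\end{equation}
\begin{equation}
\sum_{j:\,|y|_j\le16}\frac{s_j}{r_{j,i}}\lesssim\omega(y)\qquad(y=\xi e_i).
\label{sums2}
\end{equation}

For a power of two $r$, let $\theta_r(x)=(1-|x|/r)_+$ on $\bZ$, and let $\beta_r=r^{-1}\theta_r*\theta_r$ be the discrete cubic B-spline. It is supported in $|x|\le2r-2$, has sum $r$, and satisfies
\[
0\le\beta_r\le1,\qquad \beta_r\ge c\ \text{ on }\ |x|<r,\qquad |\Delta_1\beta_r|\le r^{-1},\qquad|\Delta_1^2\beta_r|\le4r^{-2}.
\]
Also $\beta_1=\delta_0$, and $\beta_{2r}$ is the combination of the shifts of $\beta_r$ by $-2r,-r,0,r,2r$ with weights $(1,4,6,4,1)/8$. Put
\[
\phi_{j,z}(x)=\prod_i\beta_{r_{j,i}}(x_i-z_i),\qquad z\in\bT.
\]
Then, for $z'\in G_{j+1}$,
\begin{equation}
\phi_{j+1,z'}=\sum_{z\in G_j}w_{zz'}\phi_{j,z},\qquad w_{zz'}\ge0,\qquad\sum_{z'\in G_{j+1}}w_{zz'}=1,
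\label{refine}
\end{equation}
and $w_{zz'}=0$ unless $|z-z'|_j\le2$.

\subsection{A discrete Aleksandrov estimate}

The first lemma deals with the lack of symmetry of the kernels.

\begin{lemma}
\label{lem:bilinear}
Let $n\ge4$ be a power of two and $K=\sum_\xi k(\xi)\Delta_\xi$ on $\bZ/n\bZ$, where $k\ge0$ satisfies the two upper bounds in \eqref{H} with exponent $\alpha$. For all real functions $b$ and $\mu>0$,
\[
\Big|\sum_xb\,K\mu\Big|^2\lesssim
\Big(\sum_{x,\xi}\frac{\Delta_\xi\mu\;\Delta_\xi\log\mu}{|\xi|^{1+\alpha}}\Big)
\Big(\sum_{x,\xi}\frac{\mu\,|\Delta_\xi b|^2}{|\xi|^{1+\alpha}}\Big).
\]
\end{lemma}
\textbf{Proof.}
For $r=1,2,4,\dots,n/2$ let $H_r$ be convolution with the periodization of $\beta_r/r$, and let $H_n$ be the mean over the circle. Let $K^{(r)}$ be the part of $K$ with $|\xi|\le r$. These operators commute. The operator $K^{(r)}H_r^2+K-K^{(r)}$ equals $K$ for $r=1$ and $0$ for $r=n$. Telescoping over dyadic $r$ gives
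\[
K=\sum_{r<n}\Big[(H_r-H_{2r})\cdot K^{(r)}(H_r+H_{2r})+(I-H_{2r}^2)\cdot\big(K^{(2r)}-K^{(r)}\big)\Big].
\]
Each of the two products has the form $r^{-\alpha}E_1E_2$, where $E_1$ and $E_2$ are operators $\sum_{0<|\xi|\le8r}e(\xi)\Delta_\xi$ with $|e(\xi)|\lesssim1/r$. For $r^\alpha K^{(r)}(H_r+H_{2r})$ this follows from \eqref{taylor}, applied to the kernel of $H_r+H_{2r}$. For the other factors it is immediate. The transpose $E_1^T$ has the same form.

We use the inequalities
\[
|\Delta_{\xi'}\mu(x)|^2\le\big(\mu(x)+\mu(x+\xi')\big)\,\Delta_{\xi'}\mu(x)\,\Delta_{\xi'}\log\mu(x),
\]
\[
|\Delta_\xi b(x)|\le|\Delta_{\xi-\xi'}b(x+\xi')|+|\Delta_{-\xi'}b(x+\xi')|.
\]
With the Cauchy--Schwarz inequality they give
\[
\Big|\sum_x(E_1^Tb)(E_2\mu)\Big|\lesssim
\Big(\frac1r\sum_{x,\,|\xi|\le8r}\Delta_\xi\mu\,\Delta_\xi\log\mu\Big)^{1/2}
\Big(\frac1r\sum_{x,\,|\xi|\le16r}\mu|\Delta_\xi b|^2\Big)^{1/2}.
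\]
Multiply by $r^{-\alpha}$, sum over $r$ by Cauchy--Schwarz, and use $\sum_{r\ge|\xi|/16}r^{-1-\alpha}\lesssim|\xi|^{-1-\alpha}$.
\hfill$\Box$

The next proof follows the entropy method of \cite{Loher}.

\begin{lemma}
\label{lem:abp}
Let $s>0$ and $\bT'=\prod_i\bZ/n_i\bZ$, where $i$ runs over a nonempty set of directions and the $n_i\ge4$ are powers of two with $(n_ih_i)^{-\alpha_i}\ge s/16$. Let $\bA'=-\sum_{i,\pm}a_{i,\pm}K_{i,\pm}$ be an operator on $\bT'$ whose coefficients and kernels satisfy \eqref{ass} and \eqref{H}. Then for $\emptyset\ne E\subsetneq\bT'$,
\[
\big\|(s+\bA')^{-1}\one_E\big\|_\infty\lesssim\frac{1}{s\log(|\bT'|/|E|)}.
\]
\end{lemma}
\textbf{Proof.}
Fix $x_0$ and let $\mu=s(s+\bA'^T)^{-1}\delta_{x_0}$. This is a positive probability vector, and $\mu(E)$ is the value of $s(s+\bA')^{-1}\one_E$ at $x_0$. Let $P_t=\exp(t\sum_y\omega(y)\Delta_y)$, where $y$ runs over the jumps of $\bT'$. Write $\iota=(i,\pm)$ and define
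\[
\mu_t=P_t\mu,\qquad b_{\iota,t}=\frac{P_t(a_\iota\mu)}{\mu_t}\in[a_{\min},a_{\max}],
\]
\[
\mathcal{I}(t)=\sum_{x,y}\omega\,\Delta_y\mu_t\,\Delta_y\log\mu_t,\qquad
\mathcal{J}(t)=\sum_{\iota,x,y}\omega\,\mu_t\,|\Delta_yb_{\iota,t}|^2 .
\]
Since $\omega$ is even,
\begin{equation}
\frac{d}{dt}\sum_x\mu_t\log\mu_t=-\frac12\mathcal{I},\qquad
\frac{d}{dt}\sum_{\iota,x}\mu_tb_{\iota,t}^2=-\mathcal{J}.
\label{dissip}
\end{equation}
The second identity comes from $2b\Delta_y(b\mu)-b^2\Delta_y\mu=\Delta_y(b^2\mu)-\mu(\cdot+y)|\Delta_yb|^2$. It yields $\int_0^\infty\mathcal{J}\,dt\le2d\,a_{\max}^2$.

Apply $P_t$, which commutes with every $K_\iota^T$, to the equation for $\mu$, and test with $\log\mu_t$:
\[
-\sum_{\iota,x}b_{\iota,t}\,\mu_t\,K_\iota\log\mu_t=s\sum_x(P_t\delta_{x_0}-\mu_t)\log\mu_t\le s\log\big(|\bT'|\,\|\mu_t\|_\infty\big).
\]
With $\Psi(r)=r-1-\log r\ge0$ we have $\mu_t\Delta_y\log\mu_t=\Delta_y\mu_t-\mu_t\Psi(\mu_t(\cdot+y)/\mu_t)$. Symmetrization gives $\sum_{x,y}\omega\,\mu_t\Psi(\mu_t(\cdot+y)/\mu_t)=\mathcal{I}/2$. By \eqref{H}, and Lemma \ref{lem:bilinear} on each grid line, the left side is therefore at least
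\[
c\,\mathcal{I}-\sum_{\iota,x}b_{\iota,t}K_\iota\mu_t\ge c\,\mathcal{I}-C\,\mathcal{I}^{1/2}\mathcal{J}^{1/2}.
\]

At the integer frequency $(\ell_i)$ with $|\ell_i|\le n_i/2$, the symbol of $-\sum_y\omega(y)\Delta_y$ is at least $c\sum_i(|\ell_i|/(n_ih_i))^{\alpha_i}\ge cs\sum_i|\ell_i|$. Fourier inversion gives $|\bT'|\,\|\mu_t\|_\infty\lesssim(st)^{-d}$ for $st\le1$. Hence
\[
\mathcal{I}(t)\lesssim\mathcal{J}(t)+s\log\frac{2}{st}\qquad(0<t\le1/s),
\]
and $\int_0^{1/s}\mathcal{I}\,dt\lesssim1$. By \eqref{dissip} and the bound for $\mu_{1/s}$, we get $\sum_x\mu\log(|\bT'|\mu)\lesssim1$. By the log-sum inequality this sum is at least $\mu(E)\log(|\bT'|/|E|)-\log2$.
\hfill$\Box$

\subsection{The adjoint weight}

Let $0\le m\le J$ and $\sigma=s_m$. A function $p$ on $\bT$ is called a \emph{$\sigma$-weight} if
\begin{equation}
\tfrac12\le\nu\le\tfrac32\quad\text{pointwise},\qquad\text{where }\nu=(\sigma+\bA^T)p.
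\label{weight}
\end{equation}
Such a $p$ is positive. The preconditioner uses $\sigma=s_J=1$; the other values serve to compute that weight. In the rest of this section and in Section \ref{sec4}, $p$ is a fixed $\sigma$-weight and all levels are at most $m$. Put
\[
D_j(z)=\sum_xp(x)\phi_{j,z}(x),\qquad W_j(x)=1+\sum_{|y|_j>1}\omega(y)\,p(x+y).
\]

\begin{lemma}
\label{lem:doubling}
For $z\in\bT$ and $\rho\ge1$, with constants that may also depend on $\rho$,
\begin{gather}
p(B_j(z,\rho))\lesssim D_j(z)\lesssim p(Q_j(z)),\label{doubling}\\
W_j(B_j(z,\rho))+\sum_xp\,|\bA\phi_{j,z}|\lesssim s_jD_j(z).\label{flux}
\end{gather}
\end{lemma}
\textbf{Proof.}
Fix a direction and omit its index. Let $k=a_+k_++a_-k_-$ with numbers $a_\pm\in[a_{\min},a_{\max}]$, and $r=r_j$. We claim that
\begin{equation}
\sum_\xi k(\xi)\Delta_\xi\beta_r(x)\ge\frac{c\,r}{(r+|x|)^{1+\alpha}}-Cr^{-\alpha}\beta_r(x).
\label{barrier}
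\end{equation}
This is clear for $|x|>2r$. Let $|x|\le2r$, $0<\eta<1/4$ and $r'=\lfloor\eta r\rfloor$. If $r'\ge1$, the inequalities $\beta_r(x\pm r')\ge0$ imply $r'|\Delta_1\beta_r(x)|\le\beta_r(x)+C(r'/r)^2$. By \eqref{taylor}, the terms with $|\xi|\le r'$ contribute at least $-C\eta^{2-\alpha}r^{-\alpha}-C_\eta r^{-\alpha}\beta_r(x)$. Since $\sum_{|\xi|>r'}\beta_r(x+\xi)\ge r/2-\beta_r(x)$, the other terms contribute at least $cr^{-\alpha}-C_\eta r^{-\alpha}\beta_r(x)$. A small fixed $\eta$ gives \eqref{barrier}.

Write $\phi=\phi_{j,z}$, and let $\phi^{(i)}$ be the same product without its $i$th factor. By \eqref{barrier},
\begin{equation}
\bA\phi\le Cs_j\phi-c\sum_i\frac{h_i^{-\alpha_i}r_{j,i}\,\phi^{(i)}}{(r_{j,i}+|x_i-z_i|)^{1+\alpha_i}}.
\label{barrier2}
\end{equation}
On the other hand, $\sum p\,\bA\phi=\sum\nu\phi-\sigma D_j(z)$ and $\sigma\le s_j$. Since $(\bA\phi)_+\lesssim s_j\phi$, this already gives the bound for $\sum p|\bA\phi|$. It also gives
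\begin{equation}
\sum_x\phi+\sum_{i,x}p\,\frac{h_i^{-\alpha_i}r_{j,i}\,\phi^{(i)}}{(r_{j,i}+|x_i-z_i|)^{1+\alpha_i}}\lesssim s_jD_j(z).
\label{flux0}
\end{equation}
Up to a constant, the sum over $i$ in \eqref{barrier2} dominates $\sum_{|y|_j>1}\omega(y)\phi(x+y)$. It also dominates $s_j\phi_{j,z+y}(x)$ for every jump with $|y|_j\le1$, because such a jump is in an active direction. So \eqref{flux0} implies
\[
\sum_xW_j\phi\lesssim s_jD_j(z),\qquad D_j(z+y)\lesssim D_j(z)\quad(|y|_j\le1).
\]
By iteration, $D_j(z')\asymp D_j(z)$ for $z'\in B_j(z,\rho)$. Cover $B_j(z,\rho)$ by boundedly many boxes $Q_j(z')$, on each of which $\phi_{j,z'}\ge c$. This proves \eqref{flux} and the first part of \eqref{doubling}.

Finally, \eqref{refine} and its translates give $D_{j+1}(z)\lesssim D_j(z)$ for all $z$. The box $Q_j(z)$ contains the support of some $\phi_{j',z'}$ with $j'=\max\{j-4,0\}$. Thus $D_j(z)\lesssim D_j(z')\lesssim D_{j'}(z')\le p(Q_j(z))$.
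\hfill$\Box$

\begin{lemma}
\label{lem:Ainf}
There is $\epsilon\in(0,1]$ such that, for every $j$-box $Q$ and every $E\subset Q$,
\[
\frac{p(E)}{p(Q)}\lesssim\Big(\frac{|E|}{|Q|}\Big)^\epsilon,\qquad
\frac{|E|}{|Q|}\lesssim\Big(\frac{p(E)}{p(Q)}\Big)^\epsilon.
\]
\end{lemma}
\textbf{Proof.}
Let $Q=Q_j(z)$ and $\emptyset\ne E\subsetneq Q$. Let $\phi=C\phi_{j,z}$, with $C$ chosen so that $\phi\ge1$ on $Q$. Let $Q^*$ consist of the $x$ with $-2r_{j,i}<x_i-z_i\le2r_{j,i}$ in active directions and $x_i=z_i$ in the others. It contains the support of $\phi$.

Identify $Q^*$ with the torus $\bT'$ that has sides $4r_{j,i}$ in the active directions. Define $\bA'$ on $\bT'$ by copying the coefficients from $Q^*$ and folding the kernels modulo $4r_{j,i}$. Folding increases each value of $k_{i,\pm}$ by $\mathcal{O}(r_{j,i}^{-1-\alpha_i})$, so \eqref{H} is preserved. Let $v=(s_j+\bA')^{-1}\one_E>0$ and $\delta=\max v$. Extend $v$ to $\bT$, periodically in the active directions and as a constant in the others. Then $\bA v=\one_E-s_jv$ on $Q^*$.

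Put $\psi=\min\{v,\delta\phi\}$. Where $\psi=v$ we have $\bA\psi\ge\bA v$; this set contains $Q$ and lies in $Q^*$. Elsewhere $\bA\psi\ge\delta\bA\phi$. Hence
\[
\one_E\le\bA\psi+\delta s_j\one_{Q^*}+\delta|\bA\phi|.
\]
Sum against $p$ and use $\sum p\,\bA\psi\le\sum\nu\psi\lesssim\delta|Q|$. Lemmas \ref{lem:doubling} and \ref{lem:abp} give
\begin{equation}
p(E)\lesssim\delta s_j\,p(Q)\lesssim\frac{p(Q)}{\log(|Q|/|E|)}.
\label{logbound}
\end{equation}

The passage to power bounds is the standard argument of \cite{CF}. Let $\mu_1,\mu_2$ be $p$ and the counting measure, in either order. By \eqref{logbound}, applied to a set or to its complement, there are $\eta,\vartheta\in(0,1)$ such that in every box $Q'$,
\[
E'\subset Q',\quad\mu_2(E')\le\eta\,\mu_2(Q')\quad\Longrightarrow\quad\mu_1(E')\le\vartheta\,\mu_1(Q').
\]
Let $R$ be a large constant, and suppose that $\mu_2(E)\le R^{-n}\mu_2(Q)$ with $n\ge1$. Subdivide $Q$ into nested boxes of the finer levels. For $1\le\ell\le n$ let $E_\ell$ be the union of those boxes $Q'$ with $\mu_2(E\cap Q')>R^{-\ell}\mu_2(Q')$. A maximal box $Q'$ of $E_{\ell+1}$ differs from $Q$. Comparing it with its parent by \eqref{doubling}, we get
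\[
\mu_2(E_\ell\cap Q')\le R^\ell\mu_2(E\cap Q')\le CR^{-1}\mu_2(Q')\le\eta\,\mu_2(Q').
\]
So $\mu_1(E_\ell)\le\vartheta\mu_1(E_{\ell+1})$. Since $E\subset E_1$, we obtain $\mu_1(E)\le\vartheta^{n-1}\mu_1(Q)$, which proves both bounds.
\hfill$\Box$

\section{Weighted multilevel estimates}
\label{sec4}

Define
\[
\langle u,v\rangle_p=\sum_xp\,uv,\qquad \cE(u,v)=\frac12\sum_{x,y}p(x)k(x,y)\Delta_yu(x)\Delta_yv(x),\qquad\cE(u)=\cE(u,u).
\]
Summing the identity $u\bA v+v\bA u-\bA(uv)=\sum_yk\,\Delta_yu\,\Delta_yv$ against $p$ gives
\begin{equation}
\langle\bA u,v\rangle_p+\langle\bA v,u\rangle_p=2\cE(u,v)+\sum_x(\nu-\sigma p)uv.
\label{green}
\end{equation}
This shows that $\sigma+\bA$ is coercive with respect to $\cE+\sigma\|\cdot\|_p^2$. It remains to bound the nonsymmetric part of $\bA$ and to compare this energy with a multilevel norm.

\subsection{Interaction between levels}

A \emph{level-$j$ function} is an expansion $u=\sum_{z\in G_j}c_z\phi_{j,z}$. Its size is measured by
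\[
[u]^2=s_j\sum_{z\in G_j}c_z^2D_j(z).
\]

\begin{lemma}
\label{lem:cs}
If $u$ is a level-$j$ function and $v$ a level-$l$ function, then $s_j\|u\|_p^2\lesssim[u]^2$ and
\[
|\cE(u,v)|+|\langle\bA u,v\rangle_p|\lesssim2^{-\gamma|j-l|}[u][v].
\]
\end{lemma}
\textbf{Proof.}
\emph{Step 1: one level.} Let $\bar v(x)$ and $\tilde v(x)$ be the largest modulus of a coefficient of $v$ over the nodes in $B_l(x,3)$ and $B_l(x,4)$, respectively. Then $|v|\le\bar v$, and $\max_Q\bar v\le\min_Q\tilde v$ on every $l$-box $Q$. By Lemma \ref{lem:doubling},
\begin{equation}
\sum_x(s_lp+W_l)\,\tilde v^2\lesssim[v]^2.
\label{major}
\end{equation}
The same holds for $u$ at level $j$, which proves the first assertion. Moreover,
\begin{equation}
|\Delta_yv(x)|\lesssim
\begin{cases}
|y|_l\,\bar v(x), & |y|_l\le1,\\
\bar v(x)+\bar v(x+y), & |y|_l>1.
\end{cases}
\label{diff}
\end{equation}
Suppose that a set $Z$ occupies at most a fraction $\theta\le1$ of every $l$-box. For each jump $y$ and each dyadic $l$-box $Q$, Lemma \ref{lem:Ainf} gives $p(Q\cap(Z-y))\lesssim\theta^\epsilon p(Q)$. With \eqref{diff}, \eqref{sums} and \eqref{major}, this yields
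\begin{equation}
\sum_{x,y}\omega(y)p(x)\one_Z(x+y)|\Delta_yv(x)|^2+\sum_{x\in Z}v^2
\lesssim\theta^\epsilon\sum_x(s_lp+W_l)\tilde v^2\lesssim\theta^\epsilon[v]^2.
\label{thin}
\end{equation}
Taking $Z=\bT$ gives $\cE(v)+\sum v^2\lesssim[v]^2$, and likewise for $u$.

By \eqref{taylor}, the jumps with $|y|_l\le1$ contribute $\mathcal{O}(s_l\bar v)$ to $\bA v$. By \eqref{sums}, the others contribute at most $C(s_l\sum_y\omega|\Delta_yv|^2)^{1/2}$. Hence
\begin{equation}
\|\bA v\|_p\lesssim s_l^{1/2}[v].
\label{Av}
\end{equation}

\emph{Step 2: an exceptional set.} Assume $j\le l$, and put $q=\lfloor(j+l)/2\rfloor$ and $R=s_j/s_q=2^{q-j}$. For a dyadic $j$-box $Q$, let $\hat Q$ be the dyadic $q$-box containing it. Let $Z$ be the union of those $Q$ for which
\[
\frac{p(Q)}{|Q|}<R^{-1/4}\frac{p(\hat Q)}{|\hat Q|}\qquad\text{or}\qquad
\frac{W_q(Q)}{|Q|}>R^{1/4}\frac{W_q(\hat Q)}{|\hat Q|}.
\]
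Boxes of the first kind carry at most the fraction $R^{-1/4}$ of $p(\hat Q)$, so by Lemma \ref{lem:Ainf} they occupy a fraction $\lesssim R^{-\epsilon/4}$ of $\hat Q$. Boxes of the second kind occupy at most the fraction $R^{-1/4}$. Therefore \eqref{thin} holds with $\theta\lesssim R^{-\epsilon/4}$.

For the remaining boxes, Lemma \ref{lem:doubling} at level $q$ gives $W_q(Q)\lesssim R^{1/2}s_q\,p(Q)=R^{-1/2}s_j\,p(Q)$. Also $W_q\le W_j$ everywhere. By \eqref{major} for $u$,
\[
\sum_{x\notin Z}W_qu^2\lesssim R^{-1/2}[u]^2,\qquad\sum_{x\in Z}W_qu^2\lesssim[u]^2.
\]
Split the sums below according to whether the argument of $u$ lies in $Z$, and apply Cauchy--Schwarz and \eqref{thin}:
\begin{equation}
\sum_{x,\,|y|_q>1}\omega(y)p(x)|u(x+y)||\Delta_yv(x)|+\sum_x|uv|\lesssim\big(R^{-1/4}+R^{-\epsilon^2/8}\big)[u][v].
\label{long}
\end{equation}

\emph{Step 3: the other terms.} By \eqref{sums}, \eqref{diff} and Step 1,
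\begin{align*}
\sum_{x,\,|y|_q>1}\omega\,p\,|u||\Delta_yv|&\lesssim s_q^{1/2}\|u\|_p\,\cE(v)^{1/2}\lesssim R^{-1/2}[u][v],\\
\sum_{x,\,|y|_q\le1}\omega\,p\,|\Delta_yu||\Delta_yv|&\lesssim\cE(u)^{1/2}\big(2^{-\gamma(l-q)}s_l\|\bar v\|_p^2\big)^{1/2}\lesssim2^{-\gamma(l-q)/2}[u][v].
\end{align*}
Together with \eqref{long}, these prove the bound for $\cE(u,v)$, after decreasing $\gamma$. By \eqref{Av} and $\sigma\le s_l$,
\[
|\langle\bA v,u\rangle_p|+\sigma|\langle u,v\rangle_p|\lesssim(s_l/s_j)^{1/2}[u][v].
\]
Every term of \eqref{green} other than $\langle\bA u,v\rangle_p$ now obeys the required bound, so that term does too. This covers both orders of $j$ and $l$.
\hfill$\Box$

\subsection{A stable decomposition}

Let $\Lambda$ be either $\Omega$ or $\bT$. Let $A_\Lambda$ be the principal submatrix of $\bA$ on $\Lambda$, and $\Pi=\mathrm{diag}(p|_\Lambda)$. Let $G_j^\Lambda$ consist of the nodes $z\in G_j$ for which $\phi_{j,z}$ is supported in $\Lambda$. For $s\ge\sigma$, let $l(s)$ be the largest $l$ with $s_l\ge s$, or $0$ if there is none. The spatial preconditioner is
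\begin{equation}
\cR_s=\sum_{j=0}^{l(s)}\frac1{s+s_j}\sum_{z\in G_j^\Lambda}\frac{\phi_{j,z}\phi_{j,z}^T}{D_j(z)}.
\label{bpx}
\end{equation}
Its first term is $(s+s_0)^{-1}\Pi^{-1}$, so it is positive definite. The formula for the least-norm solution of a linear system gives the usual identity (see \cite{Xu})
\begin{equation}
u^T\cR_s^{-1}u=\min\Big\{\sum_{j\le l(s)}(s+s_j)\sum_{z\in G_j^\Lambda}c_{j,z}^2D_j(z)\ :\ u=\sum_{j,z}c_{j,z}\phi_{j,z}\Big\}.
\label{schwarz}
\end{equation}

\begin{lemma}
\label{lem:stable}
For $s\ge\sigma$ and $u$ supported in $\Lambda$, we have $u^T\cR_s^{-1}u\lesssim\cE(u)+s\|u\|_p^2$.
\end{lemma}
\textbf{Proof.}
Let $\med_Qu$ be a median of $u$ on $Q$ with respect to the counting measure.

\emph{Step 1: comparison of medians.} Let $B=B_j(z,8)$, and let $Q,Q'\subset B$ be boxes of level $j$ or $j+1$. We claim that
\begin{equation}
p(B)\,|\med_Qu-\med_{Q'}u|^2\lesssim\sum_{x\in B}p(x)\sum_{y=\xi e_i,\ |y|_j\le16}\frac{|\Delta_yu(x)|^2}{r_{j,i}}.
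\label{poincare}
\end{equation}
At least $|Q||Q'|/4\gtrsim|B|^2$ pairs $(x,x')\in Q\times Q'$ satisfy $|u(x)-u(x')|\ge|\med_Qu-\med_{Q'}u|$. Join $x$ to $x'$ inside $B$ by changing the coordinates one at a time, in order. A given point lies on at most $(d+1)|B|$ of these paths. A given step in direction $i$ is used by at most $|B|/r_{j,i}$ of them.

Cover $B$ by boundedly many $j$-boxes. By Lemmas \ref{lem:doubling} and \ref{lem:Ainf}, the set $\{x\in B:p(x)<\eta\,p(B)/|B|\}$ has $\lesssim\eta^\epsilon|B|$ points. For a small fixed $\eta$, at least $c|B|^2$ of the paths avoid this set. Along each of them,
\[
\frac{\eta\,p(B)}{|B|}\,|\med_Qu-\med_{Q'}u|^2\le d\sum_{\text{steps }x\to x+y}p(x)|\Delta_yu(x)|^2.
\]
Summing over these paths proves \eqref{poincare}.

\emph{Step 2: the decomposition.} Put $l=l(s)$. Let $b_{j,z}=\med_{Q_j(z)}u$ for $z\in G_j^\Lambda$ and $b_{j,z}=0$ for the other $z\in G_j$, and let $U_j=\sum_zb_{j,z}\phi_{j,z}$. Since $U_0=u$,
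\[
u=\sum_{j<l}(U_j-U_{j+1})+U_l.
\]
If $z'\in G_{j+1}^\Lambda$ and $w_{zz'}>0$, then $z\in G_j^\Lambda$. So \eqref{refine} gives
\[
U_j-U_{j+1}=\sum_{z\in G_j^\Lambda}c_{j,z}\phi_{j,z},\qquad c_{j,z}=\sum_{z'\in G_{j+1}}w_{zz'}(b_{j,z}-b_{j+1,z'}).
\]
Each $b_{j+1,z'}$ occurring here is a median of $u$ on a box in $B_j(z,8)$. This is clear if $z'\in G_{j+1}^\Lambda$. Otherwise $\Lambda=\Omega$, and the support of $\phi_{j+1,z'}$, which lies in $B_j(z,6)$, contains a point outside $\Omega$. That point belongs to a $j$-box disjoint from $\Omega$, on which the median is $0$. By \eqref{poincare}, the bounded overlap of the sets $B_j(z,8)$, and \eqref{sums2},
\[
\sum_{j<l}s_j\sum_zc_{j,z}^2D_j(z)\lesssim\cE(u).
\]

On the last level, $|u|\ge|\med_Qu|$ on at least half of each dyadic $l$-box $Q$. By Lemma \ref{lem:Ainf}, that half has weight $\gtrsim p(Q)$. Hence $\sum_zb_{l,z}^2D_l(z)\lesssim\|u\|_p^2$. Finally, $s+s_j\le2s_j$ for $j<l$ and $s+s_l\le3s$, so \eqref{schwarz} gives the result.
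\hfill$\Box$

\begin{theorem}
\label{th:space}
Assume \eqref{ass}, and let $p$ be a $\sigma$-weight and $s\ge\sigma$. For all $u,v$ supported in $\Lambda$,
\begin{gather}
u^T\cR_s^{-1}u\asymp\cE(u)+s\|u\|_p^2\asymp u^T\Pi(s+A_\Lambda)u,\label{equiv}\\
|v^T\Pi(s+A_\Lambda)u|\lesssim(u^T\cR_s^{-1}u)^{1/2}(v^T\cR_s^{-1}v)^{1/2}.\label{sector}
\end{gather}
\end{theorem}
\textbf{Proof.}
Let $u=\sum_ju_j$ and $v=\sum_jv_j$ be minimizers in \eqref{schwarz}, grouped by level. Lemma \ref{lem:cs} and Young's convolution inequality give
\[
|\cE(u,v)|+|\langle\bA u,v\rangle_p|\lesssim\Big(\sum_j[u_j]^2\Big)^{1/2}\Big(\sum_j[v_j]^2\Big)^{1/2}\le(u^T\cR_s^{-1}u)^{1/2}(v^T\cR_s^{-1}v)^{1/2}.
\]
Since $\sum_{j\le l(s)}s/(s+s_j)\le2$, we also have
\[
s\|u\|_p^2\le2\sum_j(s+s_j)\|u_j\|_p^2\lesssim u^T\cR_s^{-1}u.
\]
This proves \eqref{sector}. By \eqref{green}, $u^T\Pi(s+A_\Lambda)u\ge\cE(u)+\frac s2\|u\|_p^2$. Lemma \ref{lem:stable} and \eqref{sector} now give \eqref{equiv}.
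\hfill$\Box$

The field-of-values bound of \cite{EES} states that GMRES reduces the residual by the factor $(1-c^2/C^2)^{1/2}$ per step if the matrix has symmetric part at least $cI$ and norm at most $C$. This settles the linear problem of one time step.

\begin{corollary}
Assume \eqref{ass} and $\tau\le1$, and let $p$ be a $1$-weight, $\Lambda=\Omega$ and $s=1/\tau$. Then GMRES for $\cR_s\Pi(s+A)$, in the inner product defined by $\cR_s^{-1}$, converges at a linear rate independent of $\tau,h_1,\dots,h_d$.
\end{corollary}

\section{The preconditioned iterative method}
\label{sec5}

In the first two subsections, $p$ is a $1$-weight, $\Lambda=\Omega$, and $\Pi$ also denotes $I\otimes\Pi$.

\subsection{The Jacobian equations}

Let $\vartheta_\ell=(2\ell-1)\pi/(2M+1)$ for $1\le\ell\le M$, and put
\[
(S_X)_{n\ell}=\frac{2\sin(n\vartheta_\ell)}{\sqrt{2M+1}},\qquad
(S_Y)_{n\ell}=\frac{2\cos((n-\frac12)\vartheta_\ell)}{\sqrt{2M+1}},\qquad
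\zeta_\ell=\frac{2\varrho}{\tau}\sin\frac{\vartheta_\ell}2.
\]
The matrices $S_X$ and $S_Y$ are orthogonal, and $B_\tau=S_Y\,\mathrm{diag}(\zeta_\ell)\,S_X^T$. The all-at-once preconditioner is the pair
\[
\cP_\bullet=(S_\bullet\otimes I)\,\mathrm{blkdiag}\big(\cR_{\kappa+\zeta_1},\dots,\cR_{\kappa+\zeta_M}\big)\,(S_\bullet^T\otimes I),\qquad\bullet\in\{X,Y\}.
\]

\begin{theorem}
\label{th:jac}
Assume \eqref{ass} and \eqref{kappa}. There are $c_1,C_1>0$, depending only on $d$, $\alpha_i$, $\lambda_i$, $a_{\min}$ and $a_{\max}$, such that for every diagonal $\Theta$ with $\|\Theta\|_2\le L$, all singular values of
\[
\mathcal{Z}_\Theta=\cP_Y^{1/2}\,\Pi(\cA-\Theta)\,\cP_X^{1/2}
\]
lie in $[c_1,C_1]$.
\end{theorem}
\textbf{Proof.}
Norms and adjoints in this proof refer to the inner product $\sum_n\langle u^n,v^n\rangle_p$. Let $V$ be the self-adjoint operator with $\langle Vv,v\rangle=\sum_n(\cE(v^n)+\kappa\|v^n\|_p^2)$. Put
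\[
B=B_\tau\otimes I,\qquad X=(B^TB)^{1/2}+V,\qquad Y=(BB^T)^{1/2}+V,\qquad H=\cA-\Theta.
\]
The operator $V$ acts only in space, so it commutes with $B$, $X$ and $Y$. By \eqref{equiv},
\begin{equation}
v^T\cP_X^{-1}v\asymp\|X^{1/2}v\|^2,\qquad (\Pi v)^T\cP_Y(\Pi v)\asymp\|Y^{-1/2}v\|^2.
\label{PXY}
\end{equation}
It therefore suffices to bound $Y^{-1/2}HX^{-1/2}$ and its inverse.

Write $H=B+H_0$. By \eqref{green}, \eqref{kappa} and Theorem \ref{th:space} with $s=\kappa$,
\[
\langle H_0v,v\rangle\ge\tfrac14\|V^{1/2}v\|^2,\qquad\|V^{-1/2}H_0V^{-1/2}\|\lesssim1.
\]
The singular value decomposition of $B_\tau$ gives $\|Y^{-1/2}BX^{-1/2}\|\le1$. Since $X,Y\ge V$, we conclude that $\|Y^{-1/2}HX^{-1/2}\|\lesssim1$.

Next, $\langle Bv,v\rangle\ge0$, so $H$ is invertible and $\|V^{1/2}v\|\le4\|V^{-1/2}Hv\|$. From $B=H-H_0$ we then get $\|BV^{-1/2}v\|\lesssim\|V^{-1/2}Hv\|$. Adding these bounds, and repeating the argument for $H^*$, gives
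\[
\|XV^{-1/2}H^{-1}V^{1/2}\|\lesssim1,\qquad\|V^{1/2}H^{-1}V^{-1/2}Y\|\lesssim1.
\]
These operators are the values at $z=0$ and $z=1$ of the analytic function
\[
\Phi(z)=X^{1-z}V^{z-1/2}H^{-1}V^{1/2-z}Y^z.
\]
Imaginary powers of $X$, $Y$ and $V$ are unitary, so by the commutation relations $\|\Phi(z)\|$ depends only on $\operatorname{Re}z$. The three-lines theorem yields $\|X^{1/2}H^{-1}Y^{1/2}\|=\|\Phi(1/2)\|\lesssim1$.
\hfill$\Box$

Consequently, any Newton equation $Hv=b$ can be solved by conjugate gradients applied to
\[
H^T\Pi\cP_Y\Pi H\,v=H^T\Pi\cP_Y\Pi\,b,
\]
with $\cP_X$ as approximate inverse. The convergence factor is at most $(C_1-c_1)/(C_1+c_1)$. No square roots are needed, and the preconditioner does not depend on the Newton iterate.

\subsection{The nonlinear system}

The same preconditioner removes the need for a good initial guess. Put $\|v\|_X=(v^T\cP_X^{-1}v)^{1/2}$ and consider
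\begin{equation}
v_{(k+1)}=v_{(k)}-\eta\,\cP_X\cA^T\Pi\,\cP_Y\Pi\,F(v_{(k)}).
\label{iter}
\end{equation}

\begin{theorem}
\label{th:nonlin}
Assume \eqref{ass}. There is $C_0\ge4$, depending only on $d$, $\alpha_i$, $\lambda_i$, $a_{\min}$ and $a_{\max}$, with the following property. If $\kappa\ge\max\{1,C_0L\}$, $\kappa\tau\le1/2$ and $0<\eta\le C_1^{-2}$, then \eqref{aao} has exactly one solution $v_*$, and for every $v_{(0)}$,
\[
\|v_{(k)}-v_*\|_X\le\big(1-\tfrac12\eta c_1^2\big)^k\,\|v_{(0)}-v_*\|_X.
\]
\end{theorem}
\textbf{Proof.}
Given $v,v'$, write $F(v)-F(v')=(\cA-\Theta)(v-v')$. One step of \eqref{iter} multiplies $\cP_X^{-1/2}(v-v')$ by $I-\eta\mathcal{Z}_0^T\mathcal{Z}_\Theta$. Since $X,Y\ge\kappa I$, \eqref{PXY} gives $\|\mathcal{Z}_\Theta-\mathcal{Z}_0\|_2\le C_2L/\kappa$ for a constant $C_2$. By Theorem \ref{th:jac},
\[
\|I-\eta\mathcal{Z}_0^T\mathcal{Z}_\Theta\|_2\le1-\eta c_1^2+\eta C_1C_2L/\kappa.
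\]
With $C_0=\max\{4,2C_1C_2/c_1^2\}$, the iteration is a contraction with the stated factor. Its fixed points are exactly the zeros of $F$, because the matrix multiplying $F$ in \eqref{iter} is invertible.
\hfill$\Box$

\subsection{Computation of the weight and total cost}

We count exact arithmetic operations, and one scalar evaluation of $f$ counts as one operation. Products with $A$, $\bA$ and their transposes cost $\mathcal{O}(N\log N)$ by the FFT. Some direction is active from level $1$ on, so $|G_j|\lesssim2^{-j/2}N$. By \eqref{refine}, computing all $D_j(z)$ or applying $\cR_s$ therefore costs $\mathcal{O}(N)$, with depth $\mathcal{O}(\log N)$. The transforms $S_X$ and $S_Y$ are applied by the FFT. Thus one step of \eqref{iter}, or of the conjugate gradient method above, has cost $\mathcal{O}(MN\log(MN))$ and depth $\mathcal{O}(\log(MN))$.

For any $\sigma$-weight, \eqref{flux} with $j=0$ and the identity $\sigma p(\bT)=\nu(\bT)$ give $N^{-2}\lesssim p\lesssim N$. By \eqref{bpx} and \eqref{equiv},
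\begin{equation}
cN^{-2}s\,I\le\cR_s^{-1}\le CN(s+N^2)\,I.
\label{crude}
\end{equation}

\begin{lemma}
\label{lem:setup}
Under \eqref{ass}, a $1$-weight can be computed with $\mathcal{O}(N\log^4N)$ operations and depth $\mathcal{O}(\log^4N)$.
\end{lemma}
\textbf{Proof.}
We compute $s_m$-weights for $m=0,\dots,J$ in turn. At each stage we start from zero and reduce the residual of $(s_m+\bA^T)p=\one$ below $1/2$ in the $1$-norm, which implies \eqref{weight}.

For $m=0$, let $a\lesssim s_0$ be the largest diagonal entry of $\bA$. Richardson's iteration with step $(s_0+a)^{-1}$ contracts the residual in the $1$-norm by $a/(s_0+a)$. So $\mathcal{O}(\log N)$ steps suffice.

Now suppose that a $\sigma$-weight is known. Let $\tilde p$ be an approximation to the next weight, with residual $r=\one-(\sigma/2+\bA^T)\tilde p$. By Theorem \ref{th:space} with $\Lambda=\bT$, the matrix $\cR_\sigma^{1/2}(\sigma+\bA^T)\Pi\cR_\sigma^{1/2}$ has bounded condition number. In view of \eqref{crude}, $\mathcal{O}(\log N)$ conjugate gradient steps on its normal equations produce $w$ with
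\[
(\sigma+\bA^T)w=r+e,\qquad\|e\|_1\le\tfrac18\|r\|_1.
\]
The residual of $\tilde p+w$ is $\frac\sigma2w-e$. Since $\|(\sigma+\bA^T)^{-1}\|_1=1/\sigma$, its norm is at most $\frac{11}{16}\|r\|_1$. So $\mathcal{O}(\log N)$ such corrections give a $(\sigma/2)$-weight. As $J\lesssim\log N$, there are $\mathcal{O}(\log^3N)$ inner steps in total, each of cost $\mathcal{O}(N\log N)$ and depth $\mathcal{O}(\log N)$.
\hfill$\Box$

Algorithm \ref{alg1} collects the steps of the method.

\begin{algorithm}[ht]
\caption{All-at-once solution of \eqref{scheme}}
\label{alg1}
\begin{algorithmic}[1]
\STATE Compute a $1$-weight $p$ by Lemma \ref{lem:setup}, and the numbers $D_j(z)$ by \eqref{refine}.
\STATE Set $\kappa=\max\{1,C_0L\}$, $\varrho=1-\kappa\tau$ and $\eta=C_1^{-2}$, and choose any $v_{(0)}$.
\FOR{$k=0,1,\dots,k_{\max}-1$}
\STATE $v_{(k+1)}=v_{(k)}-\eta\,\cP_X\cA^T\Pi\,\cP_Y\Pi\,F(v_{(k)})$
\ENDFOR
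\STATE Return $u^n=\varrho^{-n}v_{(k_{\max})}^n$ for $n=1,\dots,M$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}
Assume \eqref{ass} and $\tau\max\{1,C_0L\}\le1/2$, and let $0<\mathit{tol}<1$. Algorithm \ref{alg1} reduces the maximum-norm distance to the solution of \eqref{scheme} by the factor $\mathit{tol}$ in
\[
\mathcal{O}\big(N\log^4N+MN\log(MN)\log(MN/\mathit{tol})\big)
\]
operations, with depth $\mathcal{O}(\log^4N+\log(MN)\log(MN/\mathit{tol}))$. Here the constants also depend on $T$ and $L$.
\end{corollary}
\textbf{Proof.}
By \eqref{crude}, the norms $\|\cdot\|_X$ and $\|\cdot\|_\infty$ are equivalent up to a fixed power of $MN$. Also $1\le\varrho^{-n}\le e^{2\kappa T}$. By Theorem \ref{th:nonlin}, $k_{\max}=\mathcal{O}(\log(MN/\mathit{tol}))$ steps suffice.
\hfill$\Box$

\section{Concluding remarks}
\label{sec6}

For the first-order scheme \eqref{scheme}, roughness of the coefficients is no obstacle to mesh-independent, parallel-in-time solution in any dimension. Under \eqref{ass} and a time step restriction independent of the spatial mesh, one adjoint weight carries all the information about the coefficients that the preconditioner needs. It gives uniformly conditioned Jacobian equations and a globally convergent nonlinear iteration.

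The results concern the algebraic system, not the discretization error. The proofs require time-independent coefficients and a positive lower bound for both $a_{i,+}$ and $a_{i,-}$. The constants, including those that determine $\kappa$ and $\eta$ in Algorithm \ref{alg1}, have not been evaluated. No uniformity is claimed in the coefficient contrast, in $\lambda_i$, or as $\alpha_i$ approaches $1$ or $2$. The size of the torus was chosen to simplify the proofs, and no numerical experiments are reported, so the practical efficiency of the method remains to be tested.

\begin{thebibliography}{99}

\bibitem{BM} B. Baeumer, M.M. Meerschaert, Tempered stable L\'evy motion and transient super-diffusion, J. Comput. Appl. Math. 233 (2010) 2438--2448.

\bibitem{Zhao} Y.-L. Zhao, P.-Y. Zhu, X.-M. Gu, X.-L. Zhao, H.-Y. Jian, A preconditioning technique for all-at-once system from the nonlinear tempered fractional diffusion equation, arXiv:1901.00635.

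\bibitem{MT} M.M. Meerschaert, C. Tadjeran, Finite difference approximations for two-sided space-fractional partial differential equations, Appl. Numer. Math. 56 (2006) 80--90.

\bibitem{LS} S.-L. Lei, H.-W. Sun, A circulant preconditioner for fractional diffusion equations, J. Comput. Phys. 242 (2013) 715--725.

\bibitem{PKNS} J. Pan, R. Ke, M.K. Ng, H.-W. Sun, Preconditioning techniques for diagonal-times-Toeplitz matrices in fractional diffusion equations, SIAM J. Sci. Comput. 36 (2014) A2698--A2719.

\bibitem{DMS} M. Donatelli, M. Mazza, S. Serra-Capizzano, Spectral analysis and structure preserving preconditioners for fractional diffusion equations, J. Comput. Phys. 307 (2016) 262--279.

\bibitem{LN} X.-L. Lin, M.K. Ng, A $\tau$-preconditioner for space fractional diffusion equation with non-separable variable coefficients, arXiv:2404.11390.

\bibitem{She} Z.-H. She, X. Zhang, X.-M. Gu, S. Serra-Capizzano, On $\tau$-preconditioners for a quasi-compact difference scheme to Riesz fractional diffusion equations with variable coefficients, arXiv:2404.10221.

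\bibitem{LH} C. Li, S. Hon, Multilevel Tau preconditioners for symmetrized multilevel Toeplitz systems with applications to solving space fractional diffusion equations, arXiv:2407.19386.

\bibitem{Khan1} M.F. Khan, A. Ilyas, R. Krause, S. Serra-Capizzano, C. Tablino-Possio, Structure-preserving preconditioning of discrete space-fractional diffusion equations with variable coefficient and $\theta$-method, arXiv:2603.15122.

\bibitem{Khan2} M.F. Khan, S. Serra-Capizzano, Block preconditioning for all-at-once variable-coefficient fractional evolution equations via the GLT analysis, arXiv:2608.25796.

\bibitem{MMR} S. Massei, M. Mazza, L. Robol, Fast solvers for two-dimensional fractional diffusion equations using rank structured matrices, SIAM J. Sci. Comput. 41 (2019) A2627--A2656.

\bibitem{Cohen18} M.B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A.B. Rao, A. Sidford, Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, in: Proc. 59th IEEE FOCS, 2018.

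\bibitem{BC} R.F. Bass, Z.-Q. Chen, Regularity of harmonic functions for a class of singular stable-like processes, Math. Z. 266 (2010) 489--503.

\bibitem{Bauman} P. Bauman, Positive solutions of elliptic equations in nondivergence form and their adjoints, Ark. Mat. 22 (1984) 153--173.

\bibitem{FS} E.B. Fabes, D.W. Stroock, The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations, Duke Math. J. 51 (1984) 997--1016.

\bibitem{AL} M. Avellaneda, F.-H. Lin, Compactness methods in the theory of homogenization II: Equations in non-divergence form, Comm. Pure Appl. Math. 42 (1989) 139--172.

\bibitem{Cohen16} M.B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, A. Vladu, Faster algorithms for computing the stationary distribution, simulating random walks, and more, in: Proc. 57th IEEE FOCS, 2016.

\bibitem{BPX} J.H. Bramble, J.E. Pasciak, J. Xu, Parallel multilevel preconditioners, Math. Comp. 55 (1990) 1--22.

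\bibitem{Xu} J. Xu, Iterative methods by space decomposition and subspace correction, SIAM Rev. 34 (1992) 581--613.

\bibitem{BNWX} J.P. Borthagaray, R.H. Nochetto, S. Wu, J. Xu, Robust BPX preconditioner for fractional Laplacians on bounded Lipschitz domains, arXiv:2103.12891.

\bibitem{CNOS} L. Chen, R.H. Nochetto, E. Ot\'arola, A.J. Salgado, Multilevel methods for nonuniformly elliptic operators, arXiv:1403.4278.

\bibitem{Andreev} R. Andreev, Stability of sparse space-time finite element discretizations of linear parabolic evolution equations, IMA J. Numer. Anal. 33 (2013) 242--260.

\bibitem{NS} M. Neum\"uller, I. Smears, Time-parallel iterative solvers for parabolic evolution equations, SIAM J. Sci. Comput. 41 (2019) C28--C51.

\bibitem{SZ} O. Steinbach, M. Zank, Coercive space-time finite element methods for initial boundary value problems, Electron. Trans. Numer. Anal. 52 (2020) 154--194.

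\bibitem{GS} N. Guillen, R.W. Schwab, Aleksandrov--Bakelman--Pucci type estimates for integro-differential equations, Arch. Ration. Mech. Anal. 206 (2012) 111--157.

\bibitem{JX} Y. Jiang, L. Xu, A counterexample to integral Aleksandrov--Bakelman--Pucci estimates for a nonlocal operator, arXiv:2610.16162.

\bibitem{Loher} A. Loher, C. Mooney, C. Mouhot, L. Niebel, L. Silvestre, Y. Zhu, An Aleksandrov estimate for kinetic equations with rough coefficients, arXiv:2610.13921.

\bibitem{CF} R.R. Coifman, C. Fefferman, Weighted norm inequalities for maximal functions and singular integrals, Studia Math. 51 (1974) 241--250.

\bibitem{EES} S.C. Eisenstat, H.C. Elman, M.H. Schultz, Variational iterative methods for nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 20 (1983) 345--357.

\end{thebibliography}

\end{document}
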